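# Minimizing the symmetric difference of two polyhedra: an approximation scheme with SETH-optimal exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized approximation scheme for minimizing the volume of the symmetric difference of two polyhedra in fixed dimension $d\ge2$, under translations, homotheties, rigid motions, similarities or arbitrary affine maps. Suppose that each polyhedron is a union of $n$ simplices with $\tau$-bit integer vertices, and that the maps have $k$ degrees of freedom. Then we find a $(1+\varepsilon)$-approximation, with high probability, in time $n^k((\tau+\log n)/\varepsilon)^{O(1)}$ on a real RAM. For polygons under rigid motions, this lowers the exponent of $n$ from 17 to 3. We also prove that the exponent $k$ is optimal for each of these five groups, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms in the same model.

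The algorithm rests on a covering theorem. The symmetric differences of all nearly volume-preserving placements of cost at most $D$ are covered by two fixed sets, one attached to each polyhedron, whose volume exceeds $D$ by only a logarithmic factor.

## 1 Introduction

A basic way of comparing two shapes $A$ and $B$ is to move $B$ so that the region where they disagree becomes as small as possible. Given a family $\mathcal G$ of transformations, such as the rigid motions, we look for a map $g\in\mathcal G$ that minimizes the volume
$$\varphi(g)=|A\,\Delta\, gB|$$
of the symmetric difference.

Vigneron [20] gave the first FPTAS for this problem under rigid motions, as an application of his method for optimizing sums of algebraic functions. For two polygons with $n$ vertices and constant $\varepsilon$, it takes time $O(n^{17+\varepsilon'})$ for any $\varepsilon'>0$. Some of this exponent is inherent in the approach. The objective is split according to pairs of features, one from each polygon. These pairs define at least $n^2$ surfaces in the three-dimensional space of motions, whose arrangement may have on the order of $n^6$ cells. With $k$ degrees of freedom, the count is $n^{2k}$.

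Random sampling avoids the pairs. Cheong, Efrat and Har-Peled [9] replace one polygon by a few random points, which leaves about $n$ surfaces and gives near-cubic running time. Their error, however, is $\varepsilon$ times the area of a polygon. This says little when the shapes are similar, because the optimum can be smaller than their area by an arbitrarily large factor. Vigneron pointed out that it was not clear how to use this sampling approach for minimization problems.

The obstacle is that we do not know where to sample. A small uniform sample misses the symmetric difference altogether. The symmetric difference also moves with $g$, and its union over all good placements can be far larger than the optimum.

### 1.1 Our results and comparison with previous work

We show that relative error can be achieved with the same exponent of $n$ as absolute error, and that this exponent is optimal under SETH.

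Our main result is Theorem 9. It applies to any fixed $k$-dimensional family of invertible affine maps of $\mathbb R^d$ that is defined by non-strict polynomial inequalities with integer coefficients. For polyhedra made of $n$ simplices with $\tau$-bit integer vertices, it gives a $(1+\varepsilon)$-approximation, with probability at least $1-1/n$, in time
$$n^{\max(k,d)}\left(\frac{\tau+\log n}{\varepsilon}\right)^{O(1)}.$$
Theorem 8 is a version for real coordinates, with an additive error whose reciprocal enters the running time only through its logarithm. For the usual groups, the exponent of $n$ is as follows.

| Group | In the plane | In $\mathbb R^d$ |
|---|---|---|
| translations | 2 | $d$ |
| homotheties | 3 | $d+1$ |
| rigid motions | 3 | $d(d+1)/2$ |
| similarities | 4 | $d(d+1)/2+1$ |
| affine maps | 6 | $d(d+1)$ |

In Section 5, we prove that under SETH none of these exponents can be lowered by an algorithm that is polynomial in $\tau/\varepsilon$. This holds even for absolute error. The hard instances are disconnected polyhedra.

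To our knowledge, the best published bounds with relative error for general polygons were Vigneron's bound for rigid motions and the $O(n^4)$ exact algorithm of Mount, Silverman and Wu [17] for translations. Both are deterministic and independent of the size of the coordinates. Our algorithm has neither property, and its exponent of $1/\varepsilon$ is larger than Vigneron's.

Faster algorithms are known for special shapes. For convex polygons, Alt et al. [2] gave constant-factor approximations, and there are near-linear exact algorithms under translations [7] and homotheties [16]. Abrahamsen et al. [1] solve the problem exactly for orthogonal polygons under translations in $O(n^3\log n)$ time. Further algorithms with absolute error appear in [3, 8].

Our approach has two parts. The first is the covering theorem of Section 3.1. It gives sets $U^*$ and $V^*$, of volume $D$ times a logarithmic factor, such that
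$$A\,\Delta\,gB\subset U^*\cup gV^*$$
for all nearly volume-preserving maps $g$ with $\varphi(g)\le D$. To prove it, we average $B$ over products of logarithmically many of its approximate symmetries. This adapts the classical argument that produces Følner sets [13] in groups of slow growth. Brailovsky, Pasechnik and Praeger [6] proved a related statement for sets that are almost invariant under a whole group. In our setting, the approximate symmetries need not form a group.

The second part is an algorithm that never constructs $U^*$ or $V^*$ (Section 3.2). It maintains a lower bound on $\varphi$ that depends on few sample points, and minimizes this lower bound. If the minimizer costs more than predicted, then its symmetric difference is added to the region that we sample from. This resembles the way Clarkson's algorithm [10] adds violated constraints. The covering theorem bounds the number of rounds.

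Section 4 applies the result to shape matching, to measuring asymmetry, and to aligning piecewise linear functions in the $L_1$ norm.

Our lower bound uses the encoding of formulas by congruences due to Stockmeyer and Meyer [18]. Its anchors and rows of thin plates are in the style of earlier lower bounds for exact polygon placement and overlap [1, 15], which are based on the $k$-SUM problem. See also Fischer [12] for recent work on the hardness of geometric problems beyond 3SUM.

## 2 Preliminary

The dimension $d\ge2$ is a constant. We write $|X|$ for the volume of $X\subset\mathbb R^d$ and $1_X$ for its indicator function. We let $C_R=[-R,R]^d$.

### 2.1 Polyhedra and families of maps

A *polyhedron of size $n$* is a non-empty union of at most $n$ closed $d$-dimensional simplices, given as a list. The simplices may overlap, and the union need not be connected. For a polyhedron $P$, we denote by $P^\circ$ the union of the interiors of its simplices.

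All our affine maps are invertible. We identify the map $g(x)=Lx+t$ with the $d(d+1)$ *entries* of $L$ and $t$, and we let $J(g)=|\det L|$. The *mismatch* of $g$ is $M(g)=A\,\Delta\,gB$, and its *cost* is $\varphi(g)=|M(g)|$.

A *family* $\mathcal G$ is a non-empty semialgebraic set of affine maps of constant description complexity. Its dimension is at most $k$, where $k\ge1$. We let $\mathrm{opt}=\inf_{\mathcal G}\varphi$. A family is *standard* if it consists of all the affine maps that satisfy a fixed system $P_1(g)\ge0,\dots,P_q(g)\ge0$, where the $P_i$ are polynomials with integer coefficients.

**Lemma 1** *Let $R\ge2$, let $B\subset C_R$ be a polyhedron of size $n\le R$, and let $h$ be an affine map.*

*(i) If $\|hy-y\|\le\rho\le1$ for all $y\in B$, then $|B\,\Delta\,hB|=O(\rho R^d)$.*

*(ii) If $h$ maps a subset of $C_R$ of volume $v>0$ into $C_R$, then the entries of $h$ are $O(R^{d+1}/v)$.*

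**Proof:** For a simplex $\sigma$ of $B$, each of the convex sets $\sigma$ and $h\sigma$ lies in the $\rho$-neighborhood of the other. So $|\sigma\,\Delta\,h\sigma|=O(\rho R^{d-1})$, and summing gives (i).

For (ii), let $y\mapsto a\cdot y+t$ be a coordinate of $h$. The subset lies in a slab of width $2R/\|a\|$, so $v=O(R^d/\|a\|)$. This bounds $a$. Finally, $|t|\le R+\sqrt d\,R\|a\|$ and $v\le(2R)^d$. $\square$

### 2.2 Arrangements and sampling

**Lemma 2** *Given polyhedra $P_0,\dots,P_r$ of size $n$, we can compute the volume of $\bigcup_i(P_0\,\Delta\,P_i)$ in time $O((rn)^d)$. If it is positive, we can then draw uniform random points from this set in logarithmic time each.*

**Proof:** We construct the arrangement of the $O(rn)$ hyperplanes spanned by facets of the simplices [11], and triangulate its bounded cells into $O((rn)^d)$ simplices. A cell belongs to the set exactly when it lies in some, but not all, of the polyhedra.

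We decide this by traversing the cells with counters. For each input simplex, we count its halfspaces that contain the current cell. For each polyhedron, we count its simplices that contain the cell. Each hyperplane is crossed $O((rn)^{d-1})$ times, so each halfspace causes that many updates. To sample, we pick a simplex of the triangulated set with probability proportional to its volume, and then a point in it. $\square$

The next lemma lets us search an arrangement along curves, without any general position assumption. The idea is familiar from algorithms in real algebraic geometry [4].

**Lemma 3** *Let $Z_1,\dots,Z_m$ be semialgebraic subsets of a family $\mathcal G$ that are closed in $\mathcal G$ and have constant description complexity. In time $O(m^{k-1})$, we can compute $O(m^{k-1})$ subsets of $\mathcal G$, of dimension at most 1 and constant description complexity, with the following property. For each $g\in\mathcal G$, one of these subsets contains a point that lies in every $Z_i$ containing $g$.*

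**Proof:** We use induction on $k$. If $k=1$, we output $\mathcal G$. Otherwise, for each connected component $E$ of $\mathcal G$, we output one point of $E$ and recurse on the non-empty sets
$$E_i=E\cap Z_i\cap\overline{E\setminus Z_i}.$$
Each $E_i$ lies in $\overline{E\setminus Z_i}\setminus(E\setminus Z_i)$, so its dimension is less than $k$ [5, Proposition 2.8.13]. The bounds follow.

Let $g\in E$, and let $Z$ be the intersection of $E$ with all the sets $Z_i$ that contain $g$. If $Z=E$, the point chosen in $E$ will do. Otherwise, $Z$ is a non-empty proper closed subset of the connected set $E$, so it contains a point $g'$ of $\overline{E\setminus Z}$. Then $g'\in E_i$ for some $i$, and we apply the induction hypothesis to $E_i$ and $g'$. $\square$

We also need the inequality of Vapnik and Chervonenkis.

**Theorem 4 ([19])** *Consider a semialgebraic collection of subsets of $\mathbb R^d$ that cuts out at most $\Pi(m)$ different subsets from any $m$ points. Draw $K\ge2/t^2$ independent points from a probability distribution. With probability at least $1-4\Pi(2K)e^{-Kt^2/8}$, the fraction of the points in each set of the collection is within $t$ of the probability of that set.*

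### 2.3 Model of computation

As in [20], we use the real RAM, where operations on semialgebraic sets of constant description complexity take constant time. These include computing a cylindrical decomposition and finding a point. We can also draw uniform random numbers from $[0,1]$. We do not use the floor function.

SETH [14] states that for every $\gamma>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$. We use it for bounded-error randomized algorithms. Our reduction works on both the real RAM and the word RAM, and the hypothesis is meant in the same model as the algorithm that it rules out.

## 3 Minimizing the symmetric difference

We first prove the covering theorem (Section 3.1). We then give the algorithm for maps that nearly preserve volume (Section 3.2), extend it to all families (Section 3.3), and remove its additive error for integer inputs (Section 3.4).

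### 3.1 Covering the mismatches

An example shows why two sets are needed. Let $A=B$ be a disk with a tiny hole away from its center. Every rotation about the center has a small cost, but the mismatches sweep out a whole annulus. Still, each mismatch is covered by the hole of $A$ and the moving hole of $B$. The following theorem says that every pair of polyhedra behaves in this way.

**Theorem 5** *Let $R\ge\max(n,2)$, let $A,B\subset C_R$ be polyhedra of size $n$, and let $D\ge1/R$. There are measurable sets $U^*,V^*\subset\mathbb R^d$ with $|U^*|+|V^*|=O(D\log R)$ such that*
$$M(g)\subset U^*\cup gV^*$$
*for every affine map $g$ with $1\le J(g)\le2$ and $\varphi(g)\le D$.*

**Proof:** For an affine map $h$, let $\delta(h)=|B\,\Delta\,hB|/|B|$. Let $\beta=2D/|B|$, and let
$$T=\{h\mid\delta(h)\le\beta\}$$
be the set of approximate symmetries of $B$. Let $H=\lceil c\log R\rceil$, for a constant $c$ chosen below. We will construct a set $W$ with $|W|\le10HD$ such that, for all $s\in T$ and $y\in\mathbb R^d$,
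$$1_B(y)\ne1_B(sy)\quad\Longrightarrow\quad y\in W\ \text{ or }\ sy\in W.\tag{1}$$
If $H\beta\ge1/4$, then $|B|\le8HD$ and we take $W=B$. So we assume that $H\beta<1/4$. In particular, $|B|\ge8/R$.

*Products of approximate symmetries.* We have $|J(h)-1|\le\delta(h)$ and $\delta(h_1h_2)\le\delta(h_1)+J(h_1)\delta(h_2)$. Hence
$$1+\delta(h_1h_2)\le(1+\delta(h_1))(1+\delta(h_2)).$$
Let $T^j$ be the set of products of $j$ elements of $T$. These sets increase with $j$, as $T$ contains the identity. Every $h\in T^H$ satisfies
$$\delta(h)\le e^{H\beta}-1\le2H\beta\le1/2.\tag{2}$$
Thus $1/2\le J(h)\le3/2$, and $h$ maps a subset of $B$ of volume at least $|B|/3$ into $B$. By Lemma 1(ii), the entries of $h$ are $O(R^{d+2})$. By Lemma 1(i), the function $\delta$ is continuous, so $T,T^2,\dots,T^H$ are compact.

*A set that is almost invariant.* Let $\mu$ be the measure on affine maps with density $J(h)^{-(d+1)}$ with respect to the Lebesgue measure on the entries. The map $h\mapsto sh$ has Jacobian $J(s)^{d+1}$, so it preserves $\mu$.

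The bounds above give $\mu(T^H)\le R^{O(1)}$. By Lemma 1(i), there is a constant $c'>0$ such that $T$ contains every map whose entries are within $c'R^{-d-2}$ of those of the identity. So $\mu(T)\ge R^{-O(1)}$. Neither exponent depends on $c$. Hence, for $c$ large enough, there is a $j$ with $1\le j<H$ such that
$$\mu(T^{j+1})\le\tfrac65\,\mu(T^j).$$
Let $F=T^j$. For $s\in T$, the sets $F$ and $sF$ have the same measure and lie in $T^{j+1}$. Therefore
$$\mu(F\setminus sF)=\mu(sF\setminus F)\le\mu(F)/5.\tag{3}$$

*Averaging.* We define
$$f(y)=\frac{\mu\{h\in F\mid y\in hB\}}{\mu(F)}.$$
By invariance, the numerator is equal to $\mu\{h\in sF\mid sy\in hB\}$. So (3) gives
$$|f(y)-f(sy)|\le1/5\qquad\text{for all }y\in\mathbb R^d\text{ and }s\in T.$$
By Fubini's theorem and (2),
$$\int|1_B-f|\le\frac1{\mu(F)}\int_F|B\,\Delta\,hB|\,d\mu(h)\le2H\beta|B|=4HD.$$
Let $W$ be the set where $|1_B-f|\ge2/5$. Then $|W|\le10HD$. If neither $y$ nor $sy$ is in $W$, then $|1_B(y)-1_B(sy)|<2/5+1/5+2/5=1$. This proves (1).

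*The cover.* If no map satisfies the conditions of the theorem, there is nothing to prove. Otherwise, we fix one such map $g_0$ and set
$$U^*=M(g_0)\cup g_0W,\qquad V^*=W.$$
Their total volume is at most $D+30HD$. Let $g$ be any map as in the statement, and let $s=g_0^{-1}g$. Then $|B\,\Delta\,sB|=|g_0B\,\Delta\,gB|/J(g_0)\le2D$, so $s\in T$.

Let $x\in M(g)\setminus M(g_0)$, and let $y=g^{-1}x$. As $sy=g_0^{-1}x$, we have $1_B(sy)=1_A(x)\ne1_B(y)$. By (1), the point $x$ lies in $gW$ or in $g_0W$. $\square$

We use this theorem through a bound on greedy covers. For a list $\Gamma=(g_1,\dots,g_r)$ of affine maps, let
$$U_\Gamma=\bigcup_iM(g_i),\qquad V_\Gamma=\bigcup_ig_i^{-1}M(g_i),\qquad N_\Gamma(g)=M(g)\setminus(U_\Gamma\cup gV_\Gamma).$$
Thus $N_\Gamma(g)$ is the part of the mismatch of $g$ that is new both in the frame of $A$ and in the frame of $B$.

**Corollary 6** *In the setting of Theorem 5, let $g_1,\dots,g_r$ satisfy $1\le J(g_i)\le2$ and $\varphi(g_i)\le D$. Let $N_i=N_{(g_1,\dots,g_{i-1})}(g_i)$. Then $\sum_i|N_i|\le c_1D\log R$, where $c_1$ depends only on $d$.*

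**Proof:** The sets $N_i$ are pairwise disjoint, and so are the sets $g_i^{-1}N_i$. By Theorem 5,
$$|N_i|\le|N_i\cap U^*|+2\,|g_i^{-1}N_i\cap V^*|.$$
So the sum is at most $|U^*|+2|V^*|$. $\square$

### 3.2 Maps that nearly preserve volume

**Theorem 7** *Let $0<\alpha\le1/16$ and $R\ge\max(n,1/\alpha)$. Let $A,B\subset C_R$ be polyhedra of size $n$, and let $\mathcal G$ be a family on which $1\le J\le1+\alpha$. In time $n^{\max(k,d)}((\log R)/\alpha)^{O(1)}$, we can compute $g\in\mathcal G$ such that, with probability at least $1-1/R$,*
$$\varphi(g)\le\max\left(\frac{\mathrm{opt}}{1-8\alpha},\ \frac1R\right).$$

The rest of this section proves Theorem 7.

**A lower bound on the cost.** For a list $\Gamma=(g_1,\dots,g_r)$ of maps in $\mathcal G$, we define
$$\psi_\Gamma(g)=|U_\Gamma\cap M(g)|+\left|V_\Gamma\cap g^{-1}(M(g)\setminus U_\Gamma)\right|.$$
If we multiply the second term by $J(g)$ and add $|N_\Gamma(g)|$, we obtain exactly $\varphi(g)$. So for all $g\in\mathcal G$,
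$$\psi_\Gamma(g)\le\varphi(g)\le(1+\alpha)\psi_\Gamma(g)+|N_\Gamma(g)|.\tag{4}$$

**Sampling.** Let $r_0=\lceil c_1(\log R)/\alpha\rceil$. Suppose that $1\le r\le r_0$ and that $0<\varphi(g_i)\le D$ for all $i$. Then $U_\Gamma$ and $V_\Gamma$ have positive volume at most $r_0D$. We draw $K$ independent uniform points from each of them. A sample point is *counted at $g$* according to the following rules.

- A point $x$ drawn from $U_\Gamma$ with $x\in A$ is counted if $x\notin gB$.
- A point $x$ drawn from $U_\Gamma$ with $x\notin A$ is counted if $x\in gB^\circ$.
- A point $y$ drawn from $V_\Gamma$ with $y\in B$ is counted if $gy\notin A\cup g_1B\cup\dots\cup g_rB$.
- A point $y$ drawn from $V_\Gamma$ with $y\notin B$ is counted if $gy\in A^\circ\cap g_1B^\circ\cap\dots\cap g_rB^\circ$.

A point lies outside $U_\Gamma$ exactly when it is in all or in none of $A,g_1B,\dots,g_rB$. So for each fixed $g$, these rules describe the two sets in the definition of $\psi_\Gamma(g)$, up to volume zero. We give the two kinds of sample points the weights $|U_\Gamma|/K$ and $|V_\Gamma|/K$. Let $\hat\psi_\Gamma(g)$ be the total weight of the points counted at $g$.

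We call the sample *accurate* if
$$|\hat\psi_\Gamma(g)-\psi_\Gamma(g)|\le\alpha D\qquad\text{for all }g\in\mathcal G.\tag{5}$$
Whether a given point is counted depends on the signs of $O(rn)$ polynomials of constant degree in the entries of $g$. In a constant number of variables, such polynomials have polynomially many sign patterns [4]. So Theorem 4 applies to both kinds of points, with $\Pi(m)=(mrn+1)^{O(1)}$. We take $t=\alpha/(2r_0)$ and $K=\Theta(t^{-2}\log R)$. As $n$ and $r_0$ are at most $R^{O(1)}$, the sample is accurate with probability at least $1-R^{-c_2}$, for any constant $c_2$ that we choose.

**The algorithm.** The *scales* are the numbers $D=2^i/R$ for $i=1,2,\dots$, up to the first one that exceeds $|A|+2|B|$. There are $O(\log R)$ scales. For each scale $D$, we keep a list $\Gamma_D$, which is initially empty. We let $\lambda_D=0$ while this list is empty, and $\lambda_D=\hat\psi_{\Gamma_D}-\alpha D$ afterwards. We let $\lambda=\max_D\lambda_D$, and repeat the following round.

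1. Find $g\in\mathcal G$ that minimizes $\lambda$, and compute $\varphi(g)$.
2. If $\varphi(g)\le1/R$, return $g$. Otherwise, let $D$ be the scale with $D/2<\varphi(g)\le D$.
3. If $\lambda(g)\ge\varphi(g)-4\alpha D$, return $g$.
4. Append $g$ to $\Gamma_D$. If this list now has more than $r_0$ elements, give up and return $g$. Otherwise, draw a new sample for it.

**Correctness.** There are $O(r_0\log R)$ rounds. Each sample is drawn after its list has been fixed. So for $c_2$ large enough, all the samples are accurate with probability at least $1-1/R$. We assume that they are.

By (4) and (5), we have $\lambda\le\varphi$ on $\mathcal G$. Hence the map found in Step 1 satisfies $\lambda(g)\le\mathrm{opt}$. If we return it in Step 3, then
$$\mathrm{opt}\ge\varphi(g)-4\alpha D\ge(1-8\alpha)\varphi(g).$$

It remains to show that we never give up. Suppose that we reach Step 4, and let $\Gamma$ be the list $\Gamma_D$ before $g$ is appended. Then
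$$\psi_\Gamma(g)-2\alpha D\le\lambda_D(g)\le\lambda(g)<\varphi(g)-4\alpha D.$$
This also holds when $\Gamma$ is empty, as $\psi_\Gamma=0$ in that case. By (4) and $\psi_\Gamma(g)\le D$,
$$|N_\Gamma(g)|\ge\varphi(g)-\psi_\Gamma(g)-\alpha\psi_\Gamma(g)>\alpha D.$$
So each element of $\Gamma_D$ contributes more than $\alpha D$ to the sum in Corollary 6, and the list never has more than $r_0$ elements.

**Running time.** By Lemma 2, evaluating $\varphi(g)$ and drawing a sample take time $n^d((\log R)/\alpha)^{O(1)}$. We now implement Step 1. If there are no samples yet, any $g\in\mathcal G$ will do.

Otherwise, consider the conditions
$$x\in g\sigma,\qquad x\notin g\sigma^\circ,\qquad gy\in\sigma,\qquad gy\notin\sigma^\circ,$$
where $x$ or $y$ is a current sample point, and $\sigma$ is a simplex of a polyhedron that appears in its rule. Over all the scales, there are $m=O(Kr_0n\log R)$ conditions. Each defines a closed subset of $\mathcal G$ of constant description complexity.

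Under each of the four rules, the statement that a point is *not* counted is built from these conditions using only "and" and "or". So if $g'$ satisfies every condition that $g$ satisfies, then $\lambda(g')\le\lambda(g)$. By Lemma 3, the minimum of $\lambda$ is attained on one of $O(m^{k-1})$ sets of dimension at most 1.

We split each of these sets into $O(1)$ points and arcs, such that some coordinate is strictly monotone on each arc. Along an arc, each condition changes its truth value $O(1)$ times. We sort these events and sweep the arc, evaluating $\lambda$ at each event point and between consecutive ones. With counters, a change of one condition updates the relevant $\lambda_D$ in constant time. So Step 1 takes time $O(m^k(\log m+\log R))$, which is $n^k((\log R)/\alpha)^{O(1)}$. This completes the proof of Theorem 7.

### 3.3 Arbitrary families

**Theorem 8** *Let $\varepsilon\in(0,1)$ and $R\ge\max(n,2)$. Let $A,B\subset C_R$ be polyhedra of size $n$ with $|B|\ge1/R$, and let $\mathcal G$ be any family. In time $n^{\max(k,d)}((\log 2R)/\varepsilon)^{O(1)}$, we can compute $g\in\mathcal G$ such that $\varphi(g)\le(1+\varepsilon)\,\mathrm{opt}+1/R$ with probability at least $1-1/R$.*

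**Proof:** Let $\alpha=\varepsilon/16$. We split $\mathcal G$ according to the volume $v=J(g)|B|$ of $gB$. We solve each non-empty part separately and return the best result. Note that $\big||A|-v\big|\le\varphi(g)\le|A|+v$.

On the part where $v\le\alpha|A|$, the cost lies between $(1-\alpha)|A|$ and $(1+\alpha)|A|$, so we take any map. On the part where $v\ge|A|/\alpha$, it lies between $(1-\alpha)v$ and $(1+\alpha)v$, so we take a map for which $v$ is within a factor $1+\alpha$ of its infimum. Both choices are $(1+\varepsilon)$-approximations for their parts.

We cover the rest of $\mathcal G$ by $O(\alpha^{-2})$ parts of the form $\kappa\le J(g)\le(1+\alpha)\kappa$, with $\kappa\le|A|/(\alpha|B|)$. For each of them, we scale $B$ by $\kappa^{1/d}$ and precompose the maps with the inverse scaling. The costs do not change, and now $1\le J\le1+\alpha$. We apply Theorem 7, with $R$ replaced by a large enough constant power of $R/\alpha$. As $1/(1-8\alpha)\le1+\varepsilon$, a union bound over the parts gives the result. $\square$

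### 3.4 Removing the additive error

**Theorem 9** *Let $\mathcal G$ be a standard family of dimension at most $k$, let $\varepsilon\in(0,1)$, and let $\tau\ge1$. Let $A$ and $B$ be polyhedra of size $n\ge2$ whose vertices are integer points of $[-2^\tau,2^\tau]^d$. In time $n^{\max(k,d)}((\tau+\log n)/\varepsilon)^{O(1)}$, we can compute $g\in\mathcal G$ such that $\varphi(g)\le(1+\varepsilon)\,\mathrm{opt}$ with probability at least $1-1/n$.*

Let $R=2^\tau n$. We first show that a map of very small cost can be rounded to a perfect match.

**Lemma 10** *There is a constant $c$ such that, given $g\in\mathcal G$ with $\varphi(g)\le R^{-c}$, we can compute $g'\in\mathcal G$ with $\varphi(g')=0$ in time $O(n^d+\log R)$.*

**Proof:** Let $\eta=R^{-c/d}$. We call a quantity *moderate* if its absolute value is at most $R^{O(1)}$, and *tiny* if it is at most $R^{O(1)}\eta$. These exponents do not depend on $c$, which we take large enough at the end.

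Every input simplex has volume at least $1/d!$, and $|gB|$ is within $\eta^d$ of $|A|$. So $J(g)$ and $1/J(g)$ are moderate, and $|B\cap g^{-1}A|\ge R^{-O(1)}$. By Lemma 1(ii), the entries of $g$ are moderate, and hence so are those of $g^{-1}$.

Let $y\in B$. We shrink a simplex of $B$ containing $y$ towards $y$, by a tiny ratio chosen so that its image under $g$ still has volume greater than $\eta^d$. This image must meet $A$. The same argument applies to the points of $A$. So the Hausdorff distance between $B$ and $g^{-1}A$ is tiny.

Let $b$ be a vertex of the convex hull of $B$. Let $u$ be the sum of $d$ linearly independent outer facet normals at $b$, chosen with moderate integer entries. Then $u\cdot(b-b')\ge1$ for every other vertex $b'$ of the hull. Taking convex combinations gives
$$\|b-y\|\le2\sqrt d\,R\;u\cdot(b-y)\qquad\text{for all }y\in B.\tag{6}$$
Let $a$ be a vertex of $A$ that maximizes $u\cdot g^{-1}a$, and let $y\in B$ be closest to $g^{-1}a$. By the bound on the Hausdorff distance, $u\cdot(b-y)$ is tiny. By (6), so is $\|b-y\|$. Thus $gb$ is at a tiny distance from the integer point $a$.

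We compute the hull of $B$ and choose affinely independent vertices $b_0,\dots,b_d$. Let $g'$ send each $b_i$ to the integer point nearest to $gb_i$, which we find by binary search. The entries of $g'$ are rationals with a moderate common denominator, and they differ from those of $g$ by tiny amounts. In particular, $g'$ is invertible.

For each polynomial $P_i$ defining $\mathcal G$, the rational $P_i(g')$ has a moderate denominator, and its distance from $P_i(g)\ge0$ is tiny. So $P_i(g')\ge0$, and $g'\in\mathcal G$.

By Lemma 1(i) applied to $g^{-1}g'$, the cost $\varphi(g')$ is tiny. Up to volume zero, $M(g')$ is a union of bounded cells in an arrangement of hyperplanes with moderate integer coefficients. The vertices of such a cell are rational with moderate denominators, so its volume is at least $R^{-O(1)}$. Hence $\varphi(g')=0$. $\square$

To prove Theorem 9, we apply Theorem 8 with $\varepsilon/2$ in place of $\varepsilon$ and $4R^c/\varepsilon$ in place of $R$. If the output $g$ has cost at most $R^{-c}$, we round it by Lemma 10. Otherwise,
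$$\varphi(g)\le(1+\varepsilon/2)\,\mathrm{opt}+(\varepsilon/4)\,\varphi(g),$$
which implies that $\varphi(g)\le(1+\varepsilon)\,\mathrm{opt}$.

## 4 Geometric applications

In this section, all coordinates are $\tau$-bit integers, and the algorithms succeed with probability at least $1-1/n$. The notation $O^*$ hides a factor $((\tau+\log n)/\varepsilon)^{O(1)}$.

### 4.1 Matching two polyhedra

The five groups of Section 1.1 are standard families of dimension $k\ge d$. For instance, the rigid motions are given by $L^{\mathsf T}L=I$ and $\det L\ge0$. So Theorem 9 applies directly.

**Theorem 11** *For two polyhedra of size $n$ and each of these five groups, we can compute a $(1+\varepsilon)$-approximation of the minimum symmetric difference in time $O^*(n^k)$. For polygons, the time is $O^*(n^2)$ under translations and $O^*(n^3)$ under rigid motions.*

### 4.2 Distance to mirror symmetry

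For a reflection $\sigma$ in a hyperplane, the largest $\sigma$-symmetric subset of $A$ is $A\cap\sigma A$. It is obtained by removing the volume $|A\,\Delta\,\sigma A|/2$ from $A$. The reflections form a standard family of dimension $d$, given by $L=L^{\mathsf T}$, $L^2=I$, $\operatorname{tr}L=d-2$ and $Lt=-t$. We apply Theorem 9 with $B=A$.

**Theorem 12** *Given a polyhedron of size $n$, we can approximate within a factor $1+\varepsilon$ the least volume whose removal leaves a mirror-symmetric set, in time $O^*(n^d)$.*

In the plane, this is near-quadratic. Vigneron [20] approximates the area that is kept, in near-quartic time. Our guarantee is the stronger one when more than half of the area can be kept.

### 4.3 Aligning functions in the $L_1$ norm

Consider a non-negative function on $\mathbb R^d$ with positive integral. We say that it has size $n$ if it is affine on each of $n$ interior-disjoint simplices, with $\tau$-bit integer values at their vertices, and zero elsewhere. It need not be continuous, so it may describe a terrain or a piecewise constant image.

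The region under its graph is a polyhedron of size $O(n)$ in $\mathbb R^{d+1}$. We let an affine map $g$ act on this space by $(x,z)\mapsto(gx,z)$. For two such functions $a$ and $b$, the cost of $g$ is then $\int|a-b\circ g^{-1}|$.

**Theorem 13** *For two functions $a,b$ of size $n$ and a standard family of dimension at most $k$, we can minimize $\int|a-b\circ g^{-1}|$ within a factor $1+\varepsilon$ in time $O^*(n^{\max(k,d+1)})$.*

## 5 A matching lower bound

**Theorem 14** *Let $d\ge2$, let $\mathcal G$ be one of the five groups of Section 1.1, and let $k$ be its dimension. Assume SETH, and let $\gamma,c>0$. No algorithm, given $\varepsilon$ and two polyhedra of size $n$ with $\tau$-bit integer vertices, runs in time $O(n^{k-\gamma}(\tau/\varepsilon)^c)$ and finds with probability at least $2/3$ a map $g\in\mathcal G$ such that*
$$\varphi(g)\le\mathrm{opt}+\varepsilon(|A|+|B|).$$

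As $\mathcal G$ contains the identity, we have $\mathrm{opt}\le|A|+|B|$. So the theorem also applies to $(1+\varepsilon)$-approximations.

Let $\Phi$ be a $w$-CNF formula with $\nu$ variables, and let $\ell\ge w$ be an integer constant to be chosen later. In this section, implied constants may depend on $d$, $w$ and $\ell$, and we assume that $\nu$ is large. We set
$$b=\left\lceil\frac{\nu}{k\ell}\right\rceil,\qquad N=2^{\ell(b+1)}=O(2^{\nu/k}),\qquad Q=2^{w(b+1)}=N^{w/\ell}.$$

### 5.1 Encoding the formula

A *field* is a function $v(x)=\Omega x+t$, where $\Omega$ is any $d\times d$ matrix. It is *integral* if its entries are integers. Let $e_0=0$, and let $e_1,\dots,e_d$ be the standard basis. The *coordinates* of $v$ are the numbers $v_{a,i}=e_i\cdot v(e_a)$, for $0\le a\le d$ and $1\le i\le d$. Thus $v_{0,i}=t_i$, and $v_{a,i}=\Omega_{ia}+t_i$ for $a\ge1$.

The following table defines the *admissible* fields and the $k$ *free* coordinates of each group.

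| Group | Admissible $\Omega$ | Free coordinates $(a,i)$ |
|---|---|---|
| translations | zero | $a=0$ |
| homotheties | scalar | $a=0$, and $(1,1)$ |
| rigid motions | skew-symmetric | $a<i$ |
| similarities | scalar plus skew-symmetric | $a<i$, and $(1,1)$ |
| affine maps | arbitrary | all |

Any choice of integers in $[0,N)$ for the free coordinates is attained by an admissible integral field whose entries have absolute value at most $N$.

We split the variables of $\Phi$ into $k\ell$ blocks of at most $b$ variables, and attach $\ell$ blocks to each free coordinate. We give each block its own prime $p\in(2^b,2^{b+1}]$. An integral field *encodes* an assignment as follows. A block with prime $p$, attached to $(a,i)$, reads its truth values from the lowest bits of $v_{a,i}\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some choice of free coordinates in $[0,N)$.

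A *test* is a tuple $(u,z,q,X)$, where $u\ne0$ and $z$ lie in $\{0,\dots,Q\}^d$, where $1\le q\le Q$, and where $X\subset\mathbb Z$ is a union of residue classes modulo $q$.

**Lemma 15** *In time $Q\nu^{O(1)}$, we can construct $O(1)$ tests $(u_j,z_j,q_j,X_j)$, $j=1,2,\dots$, with the following properties.*

*(i) If $\Phi$ is satisfiable, then some admissible integral field $v$, with entries at most $N$ in absolute value, satisfies $u_j\cdot v(z_j)\in X_j$ for all $j$.*

*(ii) Let $v$ be any field such that $u_j\cdot v(z_j)$ is within $2Q^{-3}$ of $X_j$ for all $j$. Then rounding the entries of $v$ gives a field that encodes a satisfying assignment.*

**Proof:** For each pair $(a,i)$, free or not, we include the test $(e_i,e_a,1,\mathbb Z)$.

We add one test for each set of $w$ blocks. Let $q$ be the product of their primes. By the Chinese remainder theorem, we can choose $u,z\in\{0,\dots,q-1\}^d$ such that
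$$u\equiv e_i\quad\text{and}\quad z\equiv e_a\pmod p$$
whenever one of these blocks has prime $p$ and is attached to $(a,i)$. For an integral field, we then have $u\cdot v(z)\equiv v_{a,i}\pmod p$. So $u\cdot v(z)\bmod q$ determines the truth values in these $w$ blocks. Let $X$ consist of the residue classes whose truth values satisfy every clause contained in these blocks.

Each clause is contained in some set of $w$ blocks. So an integral field passes all the tests exactly when it encodes a satisfying assignment. This proves (i).

In (ii), the first tests show that the entries of $v$ are within $4Q^{-3}$ of integers. Rounding them changes each $u_j\cdot v(z_j)$ by $O(1/Q)$. The result is an integer at distance less than 1 from $X_j$, so it lies in $X_j$. $\square$

### 5.2 The polyhedra

We use the lengths
$$\theta=Q^{-3},\qquad\rho=Q^{5d}N,\qquad W=Q^5\rho,\qquad S=Q^2W,\qquad\Lambda=N^{c_0}.$$
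The constant $c_0$ is chosen last, large enough that all error terms of the form $N^{O(1)}/\Lambda$ below are $o(\theta)$.

Test $j$ is placed at the point $p_j=\Lambda z_j+jSe_1$. We fix an index $i$ such that the $i$th entry of $u_j$ is not zero. For an integer $y$, the *plate* $\Pi_j(y)$ is the parallelepiped
$$\Pi_j(y)=p_j+\{x\mid y\le u_j\cdot x\le y+\theta,\ \text{ and }0\le x_l\le W\text{ for all }l\ne i\}.$$
Its volume is between $\theta W^{d-1}/Q$ and $\theta W^{d-1}$. Let
$$Y_j=\{q_j,2q_j,\dots,Nq_j\},\qquad Y_j'=\{y-s\mid y\in Y_j,\ s\in X_j,\ |s|\le Q^3N\}.$$
Let $A_j$ be the union of the plates $\Pi_j(y)$ with $y\in Y_j$, and let $B_j$ be the union of those with $y\in Y_j'$.

The *anchors* are the cubes $E_a=\Lambda e_a+[0,(a+1)\rho]^d$, for $0\le a\le d$. The polyhedron $A$ is the union of the anchors and the sets $A_j$. The polyhedron $B$ is the union of the anchors and the sets $B_j$. Both have size $n=O(Q^3N)$.

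The sets $A_j$ and $B_j$ lie within distance $O(QW)=o(S)$ of $p_j$. So the anchors and the sets $A_j\cup B_j$ are at distance $\Omega(S)$ from each other.

Let $G=N\theta W^{d-1}/Q=\rho^dQ^{-9}$. Each $A_j$ has volume at least $G$, and all the plates together have volume $O(Q^4G)=o(\rho^d)$. Let $\varphi_0=|B|-|A|$. For every affine map $g$,
$$\varphi(g)=\varphi_0+(J(g)-1)|B|+2\,|A\setminus gB|.\tag{7}$$

**Lemma 16** *If $\Phi$ is satisfiable, then $\mathrm{opt}\le\varphi_0+o(G)$.*

**Proof:** Let $v(x)=\Omega x+t$ be the field from Lemma 15(i), and let $g(x)=\exp(\Omega/\Lambda)x+t$. As $v$ is admissible, we have $g\in\mathcal G$. Up to an error $N^{O(1)}/\Lambda$, the map $g$ translates $B_j$ by $v(z_j)$ and translates $E_a$ by $v(e_a)$. By Lemma 1(i), applied to each part after moving it near the origin, these errors change the volumes by $o(1)$. We also have $(J(g)-1)|B|=o(1)$.

Each anchor is translated by $O(N)$. This uncovers a volume $O(N\rho^{d-1})=O(\rho^dQ^{-5d})$, which is $o(G)$ because $d\ge2$.

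Let $s=u_j\cdot v(z_j)$. Then $s\in X_j$ and $|s|=O(Q^2N)$. So for each $y\in Y_j$, the plate $\Pi_j(y-s)$ belongs to $B_j$. Its translate by $v(z_j)$ lies in the same slab as $\Pi_j(y)$, with the other coordinates shifted by $O(QN)$. Hence only a fraction $O(QN/W)$ of $A_j$ is uncovered. As $|A_j|\le QG$, this volume is $o(G)$. The lemma follows from (7). $\square$

**Lemma 17** *Let $g$ be any affine map with $\varphi(g)\le\varphi_0+G$. Then the field $v(z)=g(\Lambda z)-\Lambda z$ has entries $O(\rho)$, and it satisfies the hypothesis of Lemma 15(ii).*

**Proof:** We have $\varphi(g)=o(\rho^d)$, and hence $J(g)=1+o(1)$. All but a fraction $o(1)$ of the convex body $gE_a$ lies in the $d+1$ anchors.

If a convex body has diameter $\delta$, then a slab of width $O(\rho)$ orthogonal to a diameter contains a fraction $O(\rho/\delta)$ of its volume. So $gE_a$ has diameter $O(\rho)$, and it meets exactly one anchor $E_{\pi(a)}$. Comparing volumes gives $\pi(a)\ge a$. The map $\pi$ is onto, because the images of the plates cover only a fraction $o(1)$ of any anchor. So $\pi$ is the identity.

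It follows that $\|v(e_a)\|=O(\rho)$ for all $a$, so the entries of $v$ are $O(\rho)$. As $g(x)=x+v(x/\Lambda)$, we have $J(g)=1+O(\rho/\Lambda)$, and $g$ moves each point of $B$ by $O(Q\rho)=o(S)$.

By (7), we have $|A\setminus gB|\le G/2+o(1)<G$. So for each $j$, some point $x\in B$ is mapped into $A_j$. This point moves by $o(S)$, so it lies in $B_j$. Then $u_j\cdot(gx-x)$ is within $\theta$ of $y-y'$, for some $y\in Y_j$ and $y'\in Y'_j$. The elements of $Y_j$ are multiples of $q_j$, so $y-y'\in X_j$. Finally,
$$u_j\cdot(gx-x)=u_j\cdot v(z_j)+O(Q\rho S/\Lambda),$$
and thus $u_j\cdot v(z_j)$ is within $2\theta$ of $X_j$. $\square$

### 5.3 Proof of Theorem 14

Suppose that such an algorithm exists. We may assume that $\gamma\le1$.

The vertices of $A$ and $B$ are rationals of absolute value $N^{O(1)}$, with a common denominator $N^{O(1)}$. We clear this denominator by scaling both polyhedra, which conjugates $\mathcal G$ to itself and gives $\tau=O(\nu)$. We run the algorithm with $\varepsilon=Q^{-10}$, and undo the scaling on its output $g$. We then round the field $v$ of Lemma 17 by binary search, and accept if it encodes a satisfying assignment. If its entries exceed the bound of that lemma, we reject.

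We never accept an unsatisfiable formula. Suppose that $\Phi$ is satisfiable. We have $\varepsilon(|A|+|B|)=O(\rho^dQ^{-10})=o(G)$. So by Lemma 16, the output satisfies $\varphi(g)\le\varphi_0+G$ with probability at least $2/3$. By Lemmas 17 and 15(ii), we then accept.

Including the construction, the running time is $N^{k-\gamma}Q^{3k+10c}\nu^{O(1)}$. As $Q=N^{w/\ell}$, we can choose $\ell$ so that $Q^{3k+10c}\le N^{\gamma/2}$. The running time is then
$$2^{(1-\gamma/(2k))\nu}\,\nu^{O(1)}.$$
The constant $\gamma/(2k)$ does not depend on $w$, which contradicts SETH. This completes the proof of Theorem 14.
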